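\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\td}{\tilde{\delta}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\res}{res}

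\begin{document}

\title[Solver Error and Replay Length in Two-Stage Optimization]{A Tight Trade-off between Solver Error and Replay Length in Black-Box Nonconvex Two-Stage Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-stage stochastic programs with a Lipschitz, nonconvex, black-box cost and convex, uncoupled feasible sets, when the second stage can be solved only up to an error $\td$ that the user cannot reduce. The goal is a first-stage decision and a recourse policy that jointly satisfy the KKT conditions in the $(\mu,\epsilon)$-Goldstein sense. We show that the worst-case tractability of this task is decided by the \emph{footprint} of the policy: the number of $\mu$-balls of first-stage decisions at which it probes a new scenario. Up to absolute constants, the critical footprint is $\kappa=\td/(\mu\epsilon)$.

With footprint $O(1+\kappa)$, a zeroth-order method that replays its recent iterates reaches any prescribed accuracy with polynomially many oracle calls. Conversely, suppose that $\kappa$ exceeds an absolute constant, the footprint is a small multiple of $\kappa$, and the policy has a fixed query budget. Then there are smooth instances, with second-stage dimension logarithmic in that budget, on which no stationary pair exists if the first-stage set is the real line, and on which finding one takes $e^{\Omega(n)}$ calls if it is a compact convex subset of $\R^n$. For $\ell$-smooth costs, the worst-case KKT residual that can be reached efficiently by probing $k$ first-stage decisions is therefore $\Theta((\ell\td/k)^{1/2})$.
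\end{abstract}

\maketitle

\section{Introduction}

Let $\xi$ be a random vector with values in $\Xi$, defined on a complete probability space $(\Omega,\mathscr{F},\mathbb{P})$. The subject of this paper is the \emph{nonsmooth and nonconvex two-stage stochastic program}
\begin{equation}\label{2SP}\tag{2SP}
\min_{x\in\X}\ f(x)\triangleq \E\Big\{\min_{y\in\Y(\xi)}F(x,y,\xi)\Big\}.
\end{equation}
The decision $x$ is taken before the scenario $\xi$ occurs, and the recourse $y$ is chosen afterwards. Our standing hypotheses are as follows.

\begin{assumption}\label{A}
Problem \eqref{2SP} has the following properties:
\begin{itemize}
\item[\textbf{(A1)}] $F\colon\R^n\times\R^m\times\Xi\to\R$ is Borel, and $F(\cdot,\cdot,\xi)$ is $G$-Lipschitz for every $\xi$;
\item[\textbf{(A2)}] $\X$ is closed and convex, and $\Y$ is measurable with nonempty, compact and convex values. The inner minimum is integrable, and we know a point $x_0\in\X$ with $f(x_0)-\inf_{\X}f\le\Delta$;
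\item[\textbf{(A3)}] Independent scenarios can be drawn. A drawn scenario is a black box: we are told the set $\Y(\xi)$, and otherwise learn about $\xi$ only through oracle calls.
\end{itemize}
\end{assumption}

\subsection{Prior work and core contributions}

Pougkakiotis and Kalogerias \cite{PK} treat \eqref{2SP} with a zeroth-order method whose function values come from a second-stage solver with error $\td$. Unless the mean error is independent of $x$, their bound contains a term proportional to $\td$ that does not decay. They point out that $\td$ is beyond the user's control when the second stage is nonconvex, so that one must accept an accuracy dictated by the solver. Solver errors also limit the guarantees of inexact hypergradient methods \cite{PHK}, and a floor of order $(\ell\td)^{1/2}$ appears for $\ell$-smooth minimax problems with an approximate maximization oracle \cite{JNJ}. Liu et al.\ \cite{Liu} aim instead at the KKT conditions of the joint problem in $x$ and $y(\cdot)$, under regularity assumptions on an iterative second-stage algorithm. The recent optimal methods for constrained and composite Lipschitz problems \cite{BK,LTY} use exact sample values or unbiased gradients, which for \eqref{2SP} would require global second-stage solutions.

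We ask whether the floor is inherent, and what exactly it costs to remove it. Our target is a pair consisting of a decision $x$ and a policy $\pi$ that satisfies the joint KKT conditions with Goldstein radius $\mu$ and tolerance $\epsilon$. In the two-stage methods above, the recourse for a new scenario is computed from its second-stage problem at the current decision alone. We let a policy examine the scenario at other decisions as well, and call the number of $\mu$-balls needed to cover those decisions its \emph{footprint}. Put
\[
\kappa\triangleq\frac{\td}{\mu\epsilon}.
\]
Under Assumption \ref{A} we prove the following.
\begin{enumerate}
\item \emph{Footprint $O(1+\kappa)$ suffices.} For every $\td$ and every target accuracy, a zeroth-order method finds a stationary pair with polynomially many oracle calls (Theorem \ref{thm:upper}).
\item \emph{Footprint $c\kappa$ does not}, where $c>0$ is an absolute constant and $\kappa$ is large enough. For any budget $q$ of oracle calls per scenario, there are smooth instances with $m=O(\kappa\log(\kappa q))$ such that no stationary pair of this kind exists when $\X=\R$, and every randomized algorithm needs $e^{\Omega(n)}$ calls to find one when $\X\subset\R^n$ is compact and convex (Theorem \ref{thm:lower}). These instances have $G\le\epsilon\sqrt{\kappa}$ and $\Delta\le\td$, and the compact set has diameter at most $\mu\sqrt\kappa$.
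\item For $\ell$-smooth costs and policies that probe $k$ decisions, the worst-case floor is $\Theta((\ell\td/k)^{1/2})$, for every $k\ge1$ (Theorem \ref{thm:smooth}).
\end{enumerate}
On compact sets, footprint one is enough if exponentially many calls are spent on training (Proposition \ref{prop:one}). The training cost thus remains exponential in $n$ for all footprints up to $c\kappa$, and becomes polynomial within a constant factor of that value. We are not aware of earlier bounds of this kind. That warm and cold starts can select different solutions is known in bilevel optimization \cite{Vicol}.

Several ingredients are borrowed. Representing a policy by recomputing the iterates of a first-order method on demand is due, for convex problems, to Zhang and Jaillet \cite{ZJ} and Cetin, Chen and Goldberg \cite{CCG}. Our inner loop is the anchored online-to-nonconvex conversion of Li, Tsuchiya and Yamanishi \cite{LTY}, which builds on \cite{CMO,KS}. We combine these with restarts from the solver, which make the footprint depend on $\td$ rather than on $\Delta$. In the lower bound, hiding random directions behind flat regions is standard \cite{CDHS}. The long hidden path comes from lower bounds for Brouwer fixed points \cite{HPV,CT,Rub}, and a valley paired with a ridge appears in \cite{FGHS}. The main new ingredient is the staircase of Lemma \ref{lem:stair}. It is a bounded cost on which every nearly stationary policy of small footprint sees a slope that never ends, and it lets a minimization problem carry the hardness of a fixed-point problem.

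\subsection{Related applications}

In beamforming with an intelligent reflecting surface \cite{HPK,PHK}, $x$ is a vector of phase shifts, $\xi$ is an unmodelled channel state, and $y$ is a precoder computed by a local method. Probing a scenario at another $x$ means reconfiguring the surface and estimating the channel again, so the footprint measures pilot overhead. In meta-learning and personalization, $x$ is a shared model, and the footprint counts the distinct checkpoints that a new task has to use. Our hard instances are synthetic, so they limit what can be guaranteed without further structure in such applications.

Section \ref{sec:prelim} collects background and defines the oracles, and Section \ref{sec:term} gives the stationarity criterion. The method is analyzed in Section \ref{sec:upper}, and the lower bounds are proved in Section \ref{sec:lower}. Section \ref{sec:app} applies both, and Section \ref{sec:concl} concludes.

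\subsection{Notation}

Norms are Euclidean, or the induced operator norms. We write $\B_r(z)$ for the closed ball, $N_{\mathcal C}(z)$ for the normal cone of a convex set, and $\proj_{\mathcal C}$ for the projection onto it. A vector $g\in\R^{n+m}$ has parts $[g]_x$ and $[g]_y$. The cost is \emph{$\ell$-smooth} if $\nabla F(\cdot,\cdot,\xi)$ is $\ell$-Lipschitz for every $\xi$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line; numbered constants are absolute and fixed.

\section{Preliminaries}\label{sec:prelim}

\subsection{Goldstein subdifferential and randomized smoothing}

For $z=(x,y)$, the Goldstein subdifferential $\partial_\mu F(z,\xi)$ is the convex hull of the Clarke subdifferentials of $F(\cdot,\xi)$ at the points of $\B_\mu(z)$. For $\nu>0$, let $F_\nu(z,\xi)$ be the average of $F(\cdot,\xi)$ over $\B_\nu(z)$. With $\zeta$ uniform on the unit sphere of $\R^{n+m}$, put
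\[
\hat g(z,\xi)\triangleq\frac{n+m}{2\nu}\big(F(z+\nu\zeta,\xi)-F(z-\nu\zeta,\xi)\big)\zeta,
\qquad V^2\triangleq16\sqrt{2\pi}\,(n+m)G^2 .
\]

\begin{lemma}[Lin, Zheng and Jordan \cite{LZJ}]\label{lem:smooth}
The function $F_\nu(\cdot,\xi)$ is continuously differentiable, $|F_\nu-F|\le G\nu$, and $\nabla F_\nu(z,\xi)\in\partial_\nu F(z,\xi)$. Moreover, $\E_\zeta\,\hat g=\nabla F_\nu$ and $\E_\zeta\|\hat g\|^2\le V^2$.
\end{lemma}

We also use the spherical cap bound \cite[Lemma 2.2]{Ball}: if $u$ is uniform on the unit sphere of $\R^d$, $\|v\|\le1$ and $t\ge0$, then
\begin{equation}\label{cap}
\mathbb{P}(\ip uv\ge t)\le e^{-dt^2/2}.
\end{equation}

\subsection{Inexact solvers and recourse policies}

\begin{definition}[Inexact solver]
A \emph{$\td$-solver} is a measurable map $\tilde y(x,\xi)\in\Y(\xi)$ such that $\E\{F(x,\tilde y(x,\xi),\xi)\}\le f(x)+\td$ for all $x\in\X$.
\end{definition}

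This is the second-stage oracle of \cite{PK}, with the error bounded only in the mean. An \emph{oracle call} on a drawn scenario is a call to $\tilde y$, or an evaluation of $F$ at any point of $\R^{n+m}$. In Sections \ref{sec:lower} and \ref{sec:app}, an evaluation also returns $\nabla F$. Computations involving only the feasible sets are not counted.

\begin{definition}[Policy, budget and footprint]
A \emph{policy} $\pi$ is a randomized algorithm that is given a new scenario $\xi$ as in \textbf{(A3)} and returns a point of $\Y(\xi)$, also denoted by $\pi$. It has \emph{budget} $q$ if it makes at most $q$ oracle calls on $\xi$. It has \emph{footprint} $k$ if, in every run, the first-stage arguments of these calls can be covered by $k$ balls of radius $\mu$.
\end{definition}

The balls may be chosen adaptively and revisited in any order. The policy may depend arbitrarily on the problem instance and on other scenarios. Only its access to the new scenario is restricted.

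\section{Termination criteria for nonconvex two-stage programs}\label{sec:term}

Problem \eqref{2SP} is equivalent to minimizing $\E\{F(x,y(\xi),\xi)\}$ jointly over $x$ and measurable $y(\cdot)$. We use the Goldstein relaxation of the KKT system of this joint problem.

\begin{definition}[Stationary pair]
For $x\in\X$ and a policy $\pi$, let
\[
\Res_\mu(x,\pi)\triangleq\inf_{g}\Big\{\dist\big(-\E[g]_x,\,N_\X(x)\big)+\E\dist\big(-[g]_y,\,N_{\Y(\xi)}(\pi)\big)\Big\}.
\]
The infimum is over measurable selections $g\in\partial_\mu F(x,\pi,\xi)$, and the expectations are over $\xi$ and the random seed of $\pi$. The pair is \emph{$(\mu,\epsilon)$-stationary} if $\Res_\mu(x,\pi)\le\epsilon$.
\end{definition}

For an $\ell$-smooth cost, $\Res_0$ is the usual KKT residual. Every element of $\partial_\mu F$ is then within $\ell\mu$ of $\nabla F$, so
\begin{equation}\label{compare}
\Res_\mu\le\Res_0\le\Res_\mu+2\ell\mu .
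\end{equation}
Call a unit vector $\dd$ \emph{feasible} at $x$ if it lies in the tangent cone of $\X$ at $x$. For such a vector,
\begin{equation}\label{dir}
\Res_0(x,\pi)\ge-\ip{\E\nabla_xF(x,\pi,\xi)}{\dd}.
\end{equation}

\begin{remark}
The criterion is consistent with stationarity of $f$ when the recourse is accurate. Let $F$ be $\ell$-smooth. If $x$ is a local minimizer of $f$ and $\pi$ is optimal at $x$, then $x$ locally minimizes the majorant $\E F(\cdot,\pi,\xi)$, and $\Res_0(x,\pi)=0$. Conversely, let $\X=\R^n$ and $\E F(x,\pi,\xi)\le f(x)+\delta$. Then $f(x+\nu v)\le f(x)+\delta+\nu\Res_0+\ell\nu^2/2$ for all unit $v$. Taking $v$ along the shortest element of $\partial_\nu f(x)$, the mean value theorem gives $\dist(0,\partial_\nu f(x))\le\Res_0+\delta/\nu+\ell\nu/2$.
\end{remark}

\section{An inexact zeroth-order method with bounded footprint}\label{sec:upper}

The method runs in cycles. A cycle starts from a point $\bar x$ and consists of blocks $i=0,\dots,2K-1$, each with steps $j=1,\dots,J$. It produces a \emph{record} of first-stage points $x^i_j$, numbers $\lambda^i_j\in[0,1]$ and indices $j_i$. Given a radius $\rho$ and a step size $\eta$, \emph{replaying} the record on a scenario $\xi$ means computing $z^i_j=(x^i_j,y^i_j)$ from
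\begin{equation}\label{replay}
\begin{gathered}
y^0_1=\tilde y(\bar x,\xi),\qquad w^i_j=z^i_1+\lambda^i_j(z^i_j-z^i_1),\qquad \hat g^i_j=\hat g(w^i_j,\xi),\\
y^i_{j+1}=\proj_{\Y(\xi)\cap\B_\rho(y^i_1)}\big(y^i_j-\eta[\hat g^i_j]_y\big),\qquad y^{i+1}_1=y^i_{j_i},
\end{gathered}
\end{equation}
with a fresh direction $\zeta$ in each estimator. The policy $\pi^i$ replays the record to the end of block $i$. It returns the least-norm minimizer of $\ip{\sum_j[\hat g^i_j]_y}{\cdot}$ over $\Y(\xi)\cap\B_\rho(y^i_1)$.

\renewcommand{\thealgorithm}{Z-Replay}
\begin{algorithm}[ht]
\caption{Zeroth-order method with restarted replay}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\bar x=x_0$, integers $S,K,J$, and $\rho,\nu,\eta>0$.
\For{each of $S$ cycles}
\State Start a new record with $x^0_1=\bar x$.
\For{$i=0,\dots,2K-1$}
\For{$j=1,\dots,J$}
\State Draw $\lambda^i_j$ uniformly from $[0,1]$.
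\State Replay the record on a fresh scenario up to $\hat g^i_j$, and put $v^i_j=[\hat g^i_j]_x$.
\State Put $x^i_{j+1}=\proj_{\X\cap\B_\rho(x^i_1)}(x^i_j-\eta v^i_j)$.
\EndFor
\State Let $\hat x^i$ be the least-norm minimizer of $\ip{\sum_jv^i_j}{\cdot}$ over $\X\cap\B_\rho(x^i_1)$.
\State Draw $j_i$ uniformly from $\{1,\dots,J\}$, and put $x^{i+1}_1=x^i_{j_i}$.
\EndFor
\State Draw $I$ uniformly from $\{0,\dots,2K-1\}$, and replace $\bar x$ by $x^I_1$.
\EndFor
\State \Return $(\hat x,\hat\pi)=(\hat x^i,\pi^i)$ for a uniformly random cycle and a uniformly random $i<K$.
\end{algorithmic}
\end{algorithm}

We always take $\rho=\mu/4$, $\nu\le\mu/4$ and $\eta=\rho/(V\sqrt J)$, and we write $\sigma\triangleq V/\sqrt J$.

\subsection{Technical results}

The first lemma contains the usual regret bound for online gradient descent and the constrained case of the shifting lemma of \cite{LTY}.

\begin{lemma}\label{lem:ogd}
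Let $\mathcal C$ be closed and convex, $u_1\in\mathcal C$, $\mathcal C'=\mathcal C\cap\B_\rho(u_1)$, and $u_{j+1}=\proj_{\mathcal C'}(u_j-\eta v_j)$. Let $\bar v$ be the mean of $v_1,\dots,v_J$, and let $\hat u$ minimize $\ip{\bar v}{\cdot}$ over $\mathcal C'$. Then
\[
\frac1J\sum_{j=1}^J\ip{v_j}{u_j-u_1}\le-\rho\dist\big(-\bar v,N_{\mathcal C}(\hat u)\big)+\frac{\rho^2}{2\eta J}+\frac{\eta}{2J}\sum_{j=1}^J\|v_j\|^2 .
\]
\end{lemma}

\begin{proof}
Sum the inequalities $2\eta\ip{v_j}{u_j-\hat u}\le\|u_j-\hat u\|^2-\|u_{j+1}-\hat u\|^2+\eta^2\|v_j\|^2$. This gives the claim with $\ip{\bar v}{\hat u-u_1}$ in place of the distance term. Since $u_1\in\mathcal C$ is interior to the ball, optimality of $\hat u$ gives $-\bar v=n_0+t(\hat u-u_1)$. Here $n_0\in N_{\mathcal C}(\hat u)$ and $t\ge0$, with $t=0$ unless $\|\hat u-u_1\|=\rho$. Hence $\ip{\bar v}{\hat u-u_1}\le-t\rho^2$, while the distance is at most $t\rho$.
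\end{proof}

Fix a cycle. In the analysis, the quantities in \eqref{replay} refer to a \emph{test} scenario $\xi$, whose value and directions are independent of the whole run of the algorithm. Expectations are over both. Define
\[
g^i_j=\nabla F_\nu(w^i_j,\xi),\qquad \bar g^i=\frac1J\sum_jg^i_j,\qquad \Phi_i=\E F_\nu(z^i_1,\xi),
\]
\[
\Gamma_i=\E\dist\Big(-\frac1J\sum_jv^i_j,\,N_\X(\hat x^i)\Big)+\E\dist\Big(-\frac1J\sum_j[\hat g^i_j]_y,\,N_{\Y(\xi)}(\pi^i)\Big).
\]

\begin{lemma}\label{lem:block}
For every block $i$,
\[
\Phi_{i+1}\le\Phi_i-\rho\Gamma_i+2\rho\sigma\qquad\text{and}\qquad \E\,\Res_\mu(\hat x^i,\pi^i)\le\Gamma_i+2\sigma .
\]
The second bound holds with the selection $g=\bar g^i$.
\end{lemma}

\begin{proof}
We drop the superscript $i$. Let $\mathscr H_j$ be the history of the algorithm up to and including the draw of $\lambda_j$. Given $\mathscr H_j$, the replay on the fresh scenario has the same law as the replay on the test scenario. Lemma \ref{lem:smooth} therefore gives
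\begin{equation}\label{unbiased}
\E\{v_j\mid\mathscr H_j\}=\E\{[g_j]_x\mid\mathscr H_j\},\qquad \E\|v_j\|^2\le V^2 .
\end{equation}
The index $j_i$ is uniform and independent, and $\lambda_j$ is independent of $(z_1,z_j,\xi)$. Integrating along the segment from $z_1$ to $z_j$ yields
\[
\Phi_{i+1}-\Phi_i=\frac1J\sum_j\E\ip{g_j}{z_j-z_1}
=\frac1J\sum_j\E\big\{\ip{v_j}{x_j-x_1}+\ip{[\hat g_j]_y}{y_j-y_1}\big\}.
\]
The last equality uses \eqref{unbiased} and the unbiasedness of $\hat g_j$. Applying Lemma \ref{lem:ogd} to each of the two sums proves the first bound.

Every $w_j$ is within $2\sqrt2\rho$ of $(\hat x,\pi)$, and $2\sqrt2\rho+\nu\le\mu$. Hence $\bar g\in\partial_\mu F(\hat x,\pi,\xi)$. The conditional mean of $[g_j]_x$ in \eqref{unbiased} is unchanged if we condition on the whole run, because $g_j$ depends on the run only through $\mathscr H_j$. Thus $\frac1J\sum_jv_j-\E\{[\bar g]_x\mid\text{run}\}$ is an average of $J$ martingale differences with second moments at most $V^2$. The same is true of $\frac1J\sum_j[\hat g_j]_y-[\bar g]_y$. Each has expected norm at most $\sigma$, which proves the second bound.
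\end{proof}

\subsection{Convergence analysis}

A nonstationary block gains an amount of order $\mu\epsilon$, while a restart loses at most $\td$. Cycles of length proportional to $1+\kappa$ therefore make net progress.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{A} hold, let a $\td$-solver be given, and let $\mu>0$ and $0<\epsilon\le G$. Put $\delta_*=\td+\mu\epsilon$, and run Algorithm \ref{alg} with
\[
K=\lceil32(1+\kappa)\rceil,\quad J=\Big\lceil\frac{144V^2}{\epsilon^2}\Big\rceil,\quad S=\max\Big\{1,\Big\lceil\frac{\Delta}{\delta_*}\Big\rceil\Big\},\quad \nu=\frac{\mu\epsilon}{4G}.
\]
Then $\hat\pi$ has footprint $K$, and
\[
\E\,\Res_\mu(\hat x,\hat\pi)\le\epsilon,\qquad \E\{F(\hat x,\hat\pi,\xi)-f(\hat x)\}\le7\delta_*+G\mu .
\]
The algorithm draws $O\big((n+m)G^2(\Delta+\delta_*)/(\mu\epsilon^3)\big)$ scenarios. Each of them, and each later use of $\hat\pi$, costs one solver call and $O\big((n+m)G^2\delta_*/(\mu\epsilon^3)\big)$ values of $F$.
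\end{theorem}

\begin{proof}
The calls made by $\pi^i$ have first-stage arguments within $\rho+\nu\le\mu$ of one of the points $x^0_1,\dots,x^i_1$. Since $i<K$, the footprint is $K$. The algorithm draws $2SKJ$ scenarios, and a replay uses at most $4KJ$ values of $F$. This gives the stated costs.

Fix a cycle, and let $E_i=\E\{F(z^i_1,\xi)-f(x^i_1)\}\ge0$. The solver guarantee and Lemma \ref{lem:smooth} give
\[
\Phi_0\le\E f(\bar x)+\td+G\nu,\qquad \Phi_i\ge\E f(x^i_1)+E_i-G\nu .
\]
As $\td+2G\nu\le\delta_*$, Lemma \ref{lem:block} implies
\[
\E f(x^i_1)+E_i+\rho\sum_{l<i}\Gamma_l\le\E f(\bar x)+\delta_*+2i\rho\sigma .
\]
Average this over $i\in\{0,\dots,2K-1\}$. Each $\Gamma_l$ with $l<K$ occurs in at least half of the inequalities, so the next starting point $\bar x^+$ satisfies
\[
\E f(\bar x^+)+\frac1{2K}\sum_{i<K}E_i+\frac\rho2\sum_{i<K}\Gamma_i\le\E f(\bar x)+\delta_*+2K\rho\sigma .
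\]
Let $\bar E$ and $\bar\Gamma$ be the averages of $E_i$ and $\Gamma_i$ over all cycles and all $i<K$. Telescoping over the cycles and using $\Delta/S\le\delta_*$, we obtain
\[
\bar E+K\rho\,\bar\Gamma\le4\delta_*+4K\rho\sigma .
\]
Now $32\delta_*\le K\mu\epsilon\le33\delta_*$ and $\sigma\le\epsilon/12$. Therefore
\[
\E\,\Res_\mu(\hat x,\hat\pi)\le\bar\Gamma+2\sigma\le\frac{16\delta_*}{K\mu}+6\sigma\le\epsilon,
\qquad \bar E\le7\delta_* .
\]
Both $F$ and $f$ are $G$-Lipschitz. Passing from $z^i_1$ to $(\hat x^i,\pi^i)$ therefore changes $F-f$ by at most $(1+\sqrt2)G\rho\le G\mu$.
\end{proof}

On compact sets, one can do without the record at an exponential price.

\begin{proposition}\label{prop:one}
In the setting of Theorem \ref{thm:upper}, let $\X$ have diameter $D<\infty$. With probability at least $3/4$, one can find a $(\mu,\epsilon)$-stationary pair whose policy has footprint one, using $(1+4D/\mu)^{2n}\operatorname{poly}(n,m,G/\epsilon,\kappa)$ oracle calls. The budget of the policy is $\operatorname{poly}(n,m,G/\epsilon,\kappa)$.
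\end{proposition}

\begin{proof}
Let $\{x_a\}_{a\in\mathcal A}$ be a maximal subset of $\X$ with pairwise distances at least $\mu/2$. Then $|\mathcal A|\le(1+4D/\mu)^n$. Apply Theorem \ref{thm:upper} with first-stage set $\{x_a\}$ and tolerances $(\mu/2,\epsilon/2)$. The first-stage iterates are constant, so no training is needed, and all random choices can be made part of the seed. We obtain a policy $\pi_a$ of footprint one and a selection $g_a\in\partial_{\mu/2}F(x_a,\pi_a,\xi)$ whose expected second-stage residual is at most $\epsilon/2$.

The mean of the $[\hat g_j]_x$ over the last block of $\pi_a$ is an unbiased estimator of $\E[g_a]_x$, with second moment at most $V^2$. By Chebyshev's inequality, $\lceil16|\mathcal A|V^2/\epsilon^2\rceil$ scenarios for each $a$ give estimates $m_a$ that are all $\epsilon/2$-accurate with probability at least $3/4$.

Let $\{\omega_a\}$ be a continuous partition of unity on $\X$ with $\omega_a=0$ outside $\B_{\mu/2}(x_a)$. By Brouwer's theorem, the map $x\mapsto\proj_\X(x-\sum_a\omega_a(x)m_a)$ has a fixed point $x$, and locating it needs no oracle calls. There, $-\sum_a\omega_a(x)m_a\in N_\X(x)$. Let $\pi$ run $\pi_a$ with probability $\omega_a(x)$. The corresponding mixture of the $g_a$ shows that $\Res_\mu(x,\pi)\le\epsilon$.
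\end{proof}

\section{Lower bounds on the footprint}\label{sec:lower}

\subsection{Technical results}

Fix a $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, $\theta'>0$ on $(0,1)$ and $\theta(1/2)=1/2$. Put $\psi(t)=\theta(4t-2)$, which vanishes for $t\le1/2$ and equals one for $t\ge3/4$.

In any dimension, let $R(z)=z\,\vartheta(\|z\|^2)$. Here $\vartheta$ is a fixed smooth function with values in $(0,1]$, such that $\vartheta(t)=1$ for $t\le1$ and $\vartheta(t)=t^{-1/2}$ for $t\ge4$. Then $R$ is the identity on the unit ball, $\|R\|\le2$, and the first two derivatives of $R$ are bounded by $C$.

\medskip\noindent\textbf{The staircase.}
Let $P\ge16$ and $q\ge1$ be integers, and let $d=\lceil32\log(P^2(q+1))\rceil$. A scenario $\xi=(u_1,\dots,u_P)$ consists of independent uniform unit vectors of $\R^d$. The recourse is $y=(y_1,\dots,y_P)\in(\R^d)^P$, and $\Y_0$ is the product of the $P$ unit balls. For $s\in[-1,P-1)$, put
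\[
a(s)=\theta(s+1)\,\theta(3-s),\qquad b(s)=A\,\theta(s/2)\,\theta(2-4s/P),
\]
and extend both functions with period $P$. The absolute constant $A$ is chosen so that $b'\ge4\|a'\|_\infty+2$ on $[1/2,3/2]$. Define
\begin{equation}\label{W}
W(s,y)=-\sum_{j=1}^P\big(a(s-j)\,t_j+b(s-j)\,\psi(t_j)\big),\qquad t_j=\ip{u_j}{R(y_j)} .
\end{equation}
For $y\in\Y_0$, write $\res(s,y)=\dist(-\nabla_yW(s,y),N_{\Y_0}(y))$.

Each term of \eqref{W} is a well. It is visible only while $s$ is near $j$. During that time a stationary recourse has to enter it, and it deepens at a constant rate. Afterwards it is hidden and refills at rate $O(1/P)$. To cancel the slope of the visible well, a policy must therefore occupy a constant fraction of all the wells.

\begin{lemma}[Staircase]\label{lem:stair}
The function $W$ has the following properties.
\begin{itemize}
\item[(i)] Everywhere, $|W|\le CP$, $|\partial_sW|\le C$, $\|\nabla_yW\|\le C\sqrt P$ and $\|\nabla^2W\|\le C$.
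\item[(ii)] There is $c_1\in(0,1]$ for which the following holds. Let $y\in\Y_0$ be the output of a randomized algorithm that sees $\xi$ only through at most $q$ evaluations of $(W,\nabla W)$. Suppose that their $s$-arguments are always covered by $k$ intervals of length one, where $1\le k\le c_1P$. Then, for every $s\in\R$,
\[
\E\res(s,y)\ge c_1\qquad\text{or}\qquad\E\,\partial_sW(s,y)\le-1 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Arguments of $a$ and $b$ are read modulo $P$. At any $s$, at most four indices have $a(s-j)\neq0$. On $[0,2]$ we have $a=1$, $0\le b'\le C$ and $|b''|\le C$. Elsewhere, $|b'|\le C/P$ and $|b''|\le C/P^2$. Hence the sums over $j$ of $|a'|,|a''|,|b'|,|b''|$ at $s-j$ are bounded by $C$. This bounds $\partial_sW$, $\partial_s^2W$ and $\partial_s\nabla_yW$. The remaining bounds in (i) hold because $W$ is a sum of $P$ terms in separate blocks $y_j$, each bounded together with its derivatives.

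For (ii), let $H(y)=\#\{j:t_j>1/2\}$. We first show that
\begin{equation}\label{slope}
\partial_sW(s,y)\le-2+C\res(s,y)+C\,H(y)/P\qquad(s\in\R,\ y\in\Y_0).
\end{equation}
Choose $j$ with $s-j\in[1/2,3/2]$, and suppose first that $t_j\ge3/4$. The terms involving $a'$ contribute at most $4\|a'\|_\infty$ to $\partial_sW$. The term $-b'(s-j)\psi(t_j)$ is at most $-4\|a'\|_\infty-2$. Each other term involving $b'$ is at most $C/P$, and at most $H(y)$ of them are nonzero. This gives \eqref{slope}.

Suppose next that $t_j<3/4$. Then $-\nabla_{y_j}W$ is a multiple of $u_j$, with coefficient $1+b(s-j)\psi'(t_j)\ge1$. The normal cone of the unit ball at $y_j$ is either $\{0\}$ or the ray through the unit vector $y_j$. Hence $\res(s,y)\ge(1-9/16)^{1/2}>1/2$, and \eqref{slope} follows from $|\partial_sW|\le C$.

It remains to bound $\E H(y)$. Call $j$ \emph{exposed} from the first query with $s-j\in[-1,3]$ onwards. An interval of length one exposes at most six indices. Consider an auxiliary run, stopped after at most $q$ queries, in which the terms of unexposed indices are deleted from \eqref{W} in every answer. Conditionally on the past of this run, each unexposed $u_j$ is still uniform. By \eqref{cap} and $\|R\|\le2$, the probability that some query or the output has $t_j\ge1/2$ for an unexposed $j$ is at most $(q+1)Pe^{-d/32}\le1/P$.

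Outside this event, the deleted terms vanish near every query. The auxiliary and true runs then coincide, and $H(y)\le6k$. Thus $\E H(y)\le6k+1\le7c_1P$. Taking expectations in \eqref{slope} proves (ii) for small $c_1$.
\end{proof}

\medskip\noindent\textbf{A hidden path.}
On a bounded set a straight staircase would end at the boundary. We wind it along an exponentially long curve instead. Write $x=(h,p)\in\R\times\R^{n-1}$, fix a unit vector $e\in\R^{n-1}$, and let $v_2,\dots,v_{M+1}$ be unit vectors orthogonal to $e$, where $M\ge5$. Call them \emph{good} if $|\ip{v_i}{v_j}|\le1/20$ for $i\ne j$.

Fix a smooth nondecreasing $\chi\le2$ such that $\chi(s)=s$ for $s\le1$ and $\chi$ is constant for $s\ge2$. With $w(s)=\theta(1-s^2/4)$, put
\[
\gamma(s)=\chi(s)\,e+\sum_{j=2}^{M+1}w(s-j)\,v_j\qquad(s\le M),
\]
and let $r(p)$ be the distance from $p$ to this curve. At most four terms of the sum are nonzero at any $s$. We have $\gamma(s)=se$ for $s\le0$, and $\|\gamma(s)\|\le6$ for $s\ge0$.

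\begin{lemma}\label{lem:tube}
There are $r_0\in(0,1/10]$ and $c_2>0$ such that the following holds for good vectors. Each $p$ with $r(p)<2r_0$ has a unique nearest point $\gamma(s(p))$. On the open set $\mathcal T=\{r<2r_0,\ s<M\}$, the functions $s$ and $r^2$ are smooth, their first two derivatives are bounded by $C$, and
\[
\|\nabla s\|\ge c_2,\qquad \nabla r^2=2\big(p-\gamma(s)\big)\perp\nabla s .
\]
If $r(p)<r_0$ and $s(p)<M-1$, then $\B_{r_0}(p)\subset\mathcal T$.
\end{lemma}

\begin{proof}
We first show that, for $s<s'\le M$,
\begin{equation}\label{bilip}
\|\gamma(s')-\gamma(s)\|\ge c\min\{1,s'-s\}.
\end{equation}
If $s'\le1$, this follows from the component along $e$. Otherwise, choose $j$ with $j-s'\in[1/2,3/2)$. The function $w(\cdot-j)$ is nondecreasing up to $s'$ and has derivative at least $c$ on $[s'-1/4,s']$. So the coefficient of $v_j$ in $\gamma(s')-\gamma(s)$ is at least $c\min\{1,s'-s\}$. At most eight of the $v_i$ occur in this difference, and their Gram matrix has eigenvalues at least $1-7/20$. This proves \eqref{bilip}. In particular $\|\gamma'\|\ge c$. The first three derivatives of $\gamma$ are bounded by $C$.

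Let $r_0$ be small and $r(p)<2r_0$. By \eqref{bilip}, all parameters with $\|p-\gamma(s)\|<2r_0$ lie in an interval of length $Cr_0$. On that interval, the second derivative of $\frac12\|p-\gamma(s)\|^2$ equals $\|\gamma'\|^2-\ip{p-\gamma}{\gamma''}$, which lies in $[c,C]$. The minimizer is therefore unique and continuous in $p$. If $s(p)<M$, it solves $\ip{p-\gamma}{\gamma'}=0$, and the implicit function theorem gives
\[
\nabla s=\frac{\gamma'}{\|\gamma'\|^2-\ip{p-\gamma}{\gamma''}},\qquad\nabla r^2=2(p-\gamma).
\]
Differentiating once more gives the remaining bounds. For the last assertion, let $p'\in\B_{r_0}(p)$. Then $r(p')<2r_0$ and $\|\gamma(s(p'))-\gamma(s(p))\|<4r_0$, so $|s(p')-s(p)|<1$ by \eqref{bilip}.
\end{proof}

\medskip\noindent\textbf{The landscape.}
Let $\X_0=[0,1]\times\B_8(0)$ and $p_*=-3e$. Call $x=(h,p)$ \emph{terminal} if $r(p)<r_0$ and $s(p)>M-2$. On $\mathcal T$, put
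\[
\varphi=\theta(1-r^2/r_0^2)\,\theta(M-1-s),\qquad\Lambda=\theta(-1-s).
\]
Every product containing the factor $\varphi$ or $\psi(\varphi)$ is extended by zero outside $\mathcal T$; the extension is smooth. Define
\[
U(h,p)=h-2\varphi\,\big(h^2+\Lambda\,h(1-h)\big),
\]
together with the following subsets of $\X_0$:
\[
Z_+=\{h=1,\ \varphi\ge0.99\},\qquad Z_-=\{1/5\le h\le1/3,\ \varphi\ge0.99,\ \Lambda\le0.01\}.
\]
The function $U$ has a flat floor at $h=0$, a valley along the curve in $Z_+$, and a ridge in $Z_-$ that separates them. Near $p_*$, the floor drains into the valley. We will tilt the floor towards $p_*$, and run the staircase forwards on the valley and backwards on the ridge. The next lemma shows that $U$ is steep everywhere else.

\begin{lemma}\label{lem:land}
There is $c_3>0$ such that, for good vectors, every nonterminal $x\in\X_0$ has a feasible direction $\dd$ of one of the following types:
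\begin{itemize}
\item[(a)] $\ip{\nabla U}{\dd}\le-c_3$;
\item[(b)] $h\le1/10$, $\|p-p_*\|\ge c_3$, $\dd=(0,p_*-p)/\|p_*-p\|$, and $\ip{\nabla U}{\dd}\le0$;
\item[(c)] $x\in Z_\pm$, $\dd=\pm(0,\nabla s)/\|\nabla s\|$, and $\ip{\nabla U}{\dd}\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
We have
\begin{align*}
\partial_hU&=1-\varphi\,\big(4h(1-\Lambda)+2\Lambda\big),\\
\nabla_pU&=-2\big(h^2+\Lambda h(1-h)\big)\nabla\varphi+2\varphi\,h(1-h)\,\theta'(-1-s)\,\nabla s .
\end{align*}
At nonterminal points with $\varphi>0$, the vector $\nabla\varphi$ is a nonnegative multiple of $\gamma(s)-p$, so it is orthogonal to $\nabla s$. Where $\varphi=0$ we have $\nabla_pU=0$.

If $\varphi>0$ and $\|p\|=8$, then $s<-7$, so $p$ lies along the straight part of the curve. Consequently, wherever $\varphi>0$, moving along $\nabla\varphi$ or $\nabla s$ is feasible. Moving along $-\nabla s$ is feasible if also $s\ge-2$.

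\emph{Case 1: $h\le1/10$.} If $p$ is within a small absolute distance of $p_*$, then $\varphi\ge3/4$ and $\Lambda=1$. So $\partial_hU\le-1/2$, and increasing $h$ gives (a). If $h>0$, $\varphi>0$ and $s>0$, then $\Lambda=0$. So $\partial_hU\ge3/5$, and decreasing $h$ gives (a).

At all other points, (b) holds. Indeed, $\nabla_pU=0$ if $h=0$ or $\varphi=0$. If $\varphi>0$ and $s\le0$, then moving towards $p_*$ does not increase $r$, and it decreases $s$ wherever $\theta'(-1-s)\neq0$.

\emph{Case 2: $h>1/10$ and $\varphi\le0.99$.} If $\varphi\le1/8$, then $\partial_hU\ge1/2$, and decreasing $h$ gives (a). Otherwise $r/r_0$ lies in a fixed compact subset of $(0,1)$. Then $\|\nabla\varphi\|\ge c$, and moving along $\nabla\varphi$ gives (a).

\emph{Case 3: $h>1/10$ and $\varphi>0.99$.} We obtain (a) in each of these situations:
\begin{itemize}
\item if $1/3\le h<1$, then $\partial_hU\le-0.3$, and we increase $h$;
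\item if $h<1/3$ and $\Lambda\ge0.99$, then $\partial_hU\le-0.9$, and we increase $h$;
\item if $h<1/3$ and $0.01\le\Lambda\le0.99$, then $\theta'(-1-s)\ge c$, and we move along $-\nabla s$;
\item if $h\le1/5$ and $\Lambda\le0.01$, then $\partial_hU\ge0.18$, and we decrease $h$.
\end{itemize}
The remaining points lie in $Z_+$ or $Z_-$. On $Z_+$ we have $\ip{\nabla_pU}{\nabla s}=0$. On $Z_-$ we have $\ip{\nabla_pU}{\nabla s}\ge0$ and $s>-2$. So (c) holds at these points.
\end{proof}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\mu,\epsilon,\td>0$ satisfy $\kappa=\td/(\mu\epsilon)\ge C$, let $\ell=\epsilon/\mu$, and let $q\ge1$ be an integer. Call a policy \emph{short} if it has budget $q$ and footprint at most $c\kappa$.
\begin{itemize}
\item[(i)] There is an instance with $\X=\R$, periodic in $x$, such that $\Res_\mu(x,\pi)\ge2\epsilon$ for every $x$ and every short policy $\pi$.
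\item[(ii)] For each $n\ge C$, there is a family of instances with a common compact convex set $\X\subset\R^n$, of diameter at most $(\td/\ell)^{1/2}$, such that the following holds. For every randomized algorithm making at most $e^{cn}$ oracle calls, there is a member of the family on which, with probability at least $3/4$, its output $x\in\X$ satisfies $\Res_\mu(x,\pi)\ge2\epsilon$ for every short policy $\pi$.
\end{itemize}
All these instances are $\ell$-smooth, come with a $\td$-solver, and satisfy Assumption \ref{A} with $G\le(\ell\td)^{1/2}$, $\Delta\le\td$, $m\le C\kappa\log(\kappa q)$ and a set $\Y$ independent of $\xi$.
\end{theorem}

\begin{proof}
\emph{Step 1: normalized instances.} Let $\tau=\beta/\sqrt P$, where $\beta\in(0,1]$ is an absolute constant fixed below. The second-stage set is $\tau\Y_0$, and the solver is $\tilde y\equiv0$, which reveals nothing. Write $W_\tau(s,y)=\tau^2W(s/\tau,y/\tau)$. For (i), let $F_0=W_\tau(x,y)$. For (ii), take good vectors, the first-stage set $\X_0$, and
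\begin{equation}\label{F0}
F_0=U(h,p)+\frac{\beta\tau}2\|p-p_*\|^2+\alpha_+W_\tau\big(s(p),y\big)+\alpha_-W_\tau\big(-s(p),y\big),
\end{equation}
where
\[
\alpha_+=\psi(\varphi)\,\psi(h),\qquad\alpha_-=\psi(\varphi)\,\psi(1-\Lambda)\,\psi(5h)\,\big(1-\psi(3h/2)\big).
\]
The cutoff $\alpha_\pm$ equals one on $Z_\pm$. At most one cutoff is nonzero at any point, and both vanish for $h\le1/10$. Since they take values in $[0,1]$, their gradients vanish wherever they equal $0$ or $1$. To obtain global bounds, we evaluate \eqref{F0} at $9R(x/9)$ in place of $x$. This changes nothing near $\X_0$.

By Lemma \ref{lem:stair}(i), $|W_\tau|\le C\beta^2$, $\|\nabla W_\tau\|\le C\beta$ and $\|\nabla^2W_\tau\|\le C$. Together with Lemma \ref{lem:tube}, this shows that $F_0$, $\nabla F_0$ and $\nabla^2F_0$ are bounded by an absolute constant $C_0$. In case (ii) it also shows that $\|\nabla_xF_0-\nabla U\|\le C\beta$ on $\X_0$. Fix $\beta$ so that this last bound is at most $c_3/2$ and $11\beta\le c_2/2$.

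\emph{Step 2: the residual.} Consider a policy with budget $q$ whose first-stage arguments are covered by $k$ balls of radius $\tau/C_1$, where $1\le k\le c_1P/2$ and $C_1$ is large. We claim that, for some $c_4>0$,
\begin{equation}\label{claim}
\Res_0(x,\pi)\ge c_4\tau
\end{equation}
at every $x$ in case (i), and at every nonterminal $x$ in case (ii).

Given the instance, a call to $F_0$ can be answered with at most one evaluation of $(W,\nabla W)$. In case (i), each ball produces $s$-arguments in an interval of length one. In case (ii), no evaluation is needed where $\varphi=0$. If the retracted ball contains a point with $\varphi>0$, Lemma \ref{lem:tube} shows that $s(p)$ varies on it by at most $C\tau/C_1\le\tau$. The ball then produces at most two intervals of length one, one for each sign. Hence Lemma \ref{lem:stair}(ii) applies to $\pi/\tau$. In case (i) it gives $\Res_0\ge c_1\tau$ directly.

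In case (ii), apply \eqref{dir} to the direction from Lemma \ref{lem:land}. For type (a), we get $\Res_0\ge c_3/2$. For type (b), both cutoffs and their gradients vanish, and the quadratic term gives $\Res_0\ge\beta c_3\tau$. For type (c), we have $\nabla_yF_0=\tau\nabla_yW$. Since $\|p-p_*\|\le11$, we also have
\[
\ip{\E\nabla_xF_0}{\dd}\le11\beta\tau+\tau\|\nabla s\|\,\E\,\partial_sW\big(\pm s(p)/\tau,\pi/\tau\big).
\]
By Lemma \ref{lem:stair}(ii), either the expected second-stage residual is at least $c_1\tau$, or the right-hand side is at most $-c_2\tau/2$. This proves \eqref{claim}.

\emph{Step 3: terminal points are hard to find.} Let $M=\lceil\exp(n/4000)\rceil$, and draw the $v_j$ independently and uniformly from the unit sphere of $e^\perp$. By \eqref{cap}, they fail to be good with probability at most $M^2\exp(-(n-2)/800)$, which is below $1/10$ for large $n$. Consider an algorithm with $Q\le M/5-1$ calls, and count its output as call $Q+1$. Let $p_t$ be the $p$-part of the retracted first-stage argument of call $t$.

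In an auxiliary run, answer call $t$ from \eqref{F0}, with $r$ and $s$ computed for the shortened curve $\gamma|_{(-\infty,5t]}$ and with the factor $\theta(M-1-s)$ omitted. Answer zero whenever this is undefined. That answer involves only the $v_j$ with $j\le5t+1$. Hence $p_t$ is independent of the $v_j$ with $j\ge5t-2$. Let $\mathcal E$ be the event that $\|p_t\|\le7$ and $\ip{v_j}{p_t}\ge1/4$ for some $t\le Q+1$ and some $j\ge5t-2$. By \eqref{cap},
\[
\mathbb{P}(\mathcal E)\le M^2\exp\big(-(n-2)/1568\big)\le1/10
\]
for large $n$.

Suppose that the vectors are good and $\mathcal E$ does not occur. Assume that $\|p_t-\gamma(s)\|<r_0$ for some $s\ge5t-2$, and let $j$ be an integer nearest to $s$. Then $\|p_t\|\le7$ and $w(s-j)\ge1/2$, so $\ip{v_j}{p_t}\ge1/2-3/20-r_0\ge1/4$. This is excluded. Therefore, for every $t$, either $r(p_t)\ge r_0$ or $s(p_t)<5t-2\le M-2$. In both cases the auxiliary answer is the true one, and the point is not terminal. The two runs thus coincide.

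Conditionally on the vectors being good, the true output is therefore terminal with probability at most $1/9$. Some fixed good choice of vectors satisfies the same bound.

\emph{Step 4: scaling.} Enlarge $C_1$ so that $c_4C_1\ge4C_0$. Put
\[
P=\Big\lfloor\frac{\beta^2\kappa}{289\,C_1^2}\Big\rfloor,\qquad L=\frac{C_1\mu}{\tau},\qquad F(x,y,\xi)=\frac{\ell L^2}{C_0}\,F_0\Big(\frac xL,\frac yL,\xi\Big),
\]
and dilate both feasible sets by $L$. For large $\kappa$ we have $P\ge16$.

The cost $F$ is $\ell$-smooth and $\ell L$-Lipschitz, and $|F|\le\ell L^2$. The choice of $P$ gives $\ell(17L)^2\le\td$. Hence $G\le(\ell\td)^{1/2}$, $\Delta\le\td$, and $\tilde y\equiv0$ is a $\td$-solver. In case (ii), the diameter of $\X$ is at most $17L\le(\td/\ell)^{1/2}$. The second-stage dimension is $Pd\le C\kappa\log(\kappa q)$.

A ball of radius $\mu$ corresponds to a ball of radius $\tau/C_1$ in the normalized instance. For small $c$, every short policy is therefore covered by Step 2. Residuals scale by $\ell L/C_0$, so \eqref{claim} becomes $\Res_0\ge c_4C_1\ell\mu/C_0\ge4\epsilon$. By \eqref{compare}, $\Res_\mu\ge2\epsilon$. This proves (i), and together with Step 3 it proves (ii).
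\end{proof}

\begin{remark}
The budget is a mild restriction, since one may take $q=\lceil e^n\rceil$ with $m=O(\kappa(n+\log\kappa))$. The training algorithm in (ii) may store and reuse scenarios freely. In (i), any interval of length $c\td/\epsilon$ is covered by at most $c\kappa$ balls of radius $\mu$ once $c\kappa\ge2$. A stationary policy with budget $q$ must therefore sometimes probe decisions that are $\Omega(\td/\epsilon)$ apart, a distance that grows as the tolerance shrinks.
\end{remark}

\section{Selected applications}\label{sec:app}

\subsection{Smooth two-stage programs}

With gradients available, the replay reduces to a few projected gradient steps. The trade-off then takes the form of an explicit error floor.

\begin{theorem}\label{thm:smooth}
Let $k\ge1$ be an integer, and let $\ell,\td>0$.
\begin{itemize}
\item[(i)] Let Assumption \ref{A} hold with an $\ell$-smooth cost and a $\td$-solver. For any integers $S,B\ge1$, there is a method that uses $SkB$ solver calls and at most $Sk^2B$ gradients, and returns a pair with
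\[
\E\,\Res_0(x,\pi)\le6\sqrt{\frac{\ell(\td+\Delta/S)}k}+\frac{6G}{\sqrt B}.
\]
Its policy consists of one solver call and at most $k$ projected gradient steps, and it probes at most $k$ first-stage points.
\item[(ii)] There is an absolute $c_5>0$ such that both conclusions of Theorem \ref{thm:lower} hold, on $\ell$-smooth instances with a $\td$-solver, for the policies of budget $q$ that probe at most $k$ first-stage points, with the bound $\Res_0(x,\pi)\ge c_5(\ell\td/k)^{1/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), run $S$ cycles, starting the first at $x_0$ and each later one at the last point of its predecessor. A cycle starting at $x^0$ sets $y^0=\tilde y(x^0,\xi)$ and, for $i<k$,
\[
y^{i+1}=\proj_{\Y(\xi)}\Big(y^i-\frac{\nabla_yF(x^i,y^i,\xi)}{2\ell}\Big),\qquad x^{i+1}=\proj_\X\Big(x^i-\frac{v^i}{2\ell}\Big).
\]
Here $v^i$ is the mean of $\nabla_xF(x^i,y^i,\xi)$ over $B$ fresh scenarios, on each of which the $y$-recursion is replayed. Return $(x^{i+1},y^{i+1})$ for a uniformly random cycle and index $i<k$.

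Take an independent test scenario, and write $z^i=(x^i,y^i)$ and $D_i=\E\|z^{i+1}-z^i\|^2$. The estimate $v^i$ has mean squared error at most $G^2/B$. Smoothness, the projection inequalities and Young's inequality give
\[
\E F(z^{i+1},\xi)\le\E F(z^i,\xi)-\ell D_i+\frac{G^2}{2\ell B}.
\]
Moreover, $\E F(z^0,\xi)\le\E f(x^0)+\td$ and $\E F(z^k,\xi)\ge\E f(x^k)$. Telescoping shows that the average $\bar D$ of all the $D_i$ satisfies
\[
\ell\bar D\le\frac{\td+\Delta/S}k+\frac{G^2}{2\ell B}.
\]
The projection gives $-v^i-2\ell(x^{i+1}-x^i)\in N_\X(x^{i+1})$, and similarly for $y$. Hence $\E\,\Res_0(x^{i+1},y^{i+1})\le6\ell\sqrt{D_i}+G/\sqrt B$. Jensen's inequality completes the proof of (i).

For (ii), apply Theorem \ref{thm:lower} with $\epsilon=c_5(\ell\td/k)^{1/2}$ and $\mu=\epsilon/\ell$. Then $\kappa=k/c_5^2$. For small $c_5$ we have $\kappa\ge C$ and $k\le c\kappa$, so the policies in question are short.
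\end{proof}

\subsection{Methods that solve the second stage at the current decision}

The recourse associated with the zeroth-order method of \cite{PK}, with hypergradient methods \cite{HPK,PHK}, and with unrolled second-stage algorithms \cite{Liu} is the output of a solver run at the returned decision. If that solver works from values and gradients, it is a policy that probes one point. This remains true if it uses many restarts or a learned initialization.

By Theorem \ref{thm:smooth}(ii), no efficient black-box method of this type can guarantee a KKT residual below $c_5(\ell\td)^{1/2}$ from Assumption \ref{A} and smoothness alone. This holds even if its solver returns exactly stationary points of the second stage. The floor anticipated in \cite{PK} is thus a property of the whole class of methods, and convergence results for them need additional assumptions. By part (i), storing $k$ first-stage iterates and taking one projected gradient step at each lowers the floor by a factor of order $\sqrt k$. No other use of $k$ probes does better in the worst case.

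\section{Conclusions}\label{sec:concl}

For black-box two-stage programs with convex, uncoupled feasible sets, an uncontrolled solver error $\td$ can be compensated by letting the recourse policy revisit earlier first-stage decisions. In the worst case, a footprint of order $1+\td/(\mu\epsilon)$ is necessary and sufficient for finding $(\mu,\epsilon)$-stationary pairs with polynomially many oracle calls in training and deployment.

The results determine the footprint up to absolute constants. We do not claim that the number of evaluations in Theorem \ref{thm:upper} is optimal. The lower bounds do not apply to policies that can read $\xi$ and exploit a formula for $F$, and they do not settle the optimal footprint on classes with $G$ much smaller than $\epsilon\sqrt\kappa$, or with a smaller gap or diameter than in Theorem \ref{thm:lower}. These cases, and second-stage sets that depend on $x$, are left open.

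\end{document}
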